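\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{A Priced Separation Principle for High-Dimensional\\ Quadratic Control from Random Bilinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
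\maketitle

\begin{abstract}
Quadratic control of a linear system from bilinear observations is a basic dual control problem in which the separation principle fails. We solve it to leading order in the state dimension $n$ when the bilinear part of the sensor has independent Gaussian entries and the plant data have bounded norms. Let the horizon $T$ be any fixed number, and let there be $m$ outputs and $p$ inputs, with $p\to\infty$ and $p=o(mn)$. Then linear feedback from past Kalman estimates, plus an open-loop signal, is asymptotically optimal among all policies. If the plant has no isolated cheap input directions, the optimal cost is a min--max over two $T\times T$ matrices: the Gram matrix of the inputs, and its price. For the long-run average cost we obtain a formula with one scalar price. This needs $m\gg n+p$, white measurement noise, uniform stabilizability, nondegenerate state cost and process noise, and a similar spectral condition. For a bank of integrators the solution is explicit and has a phase transition. Above a critical noise level, every asymptotically optimal policy puts a positive fraction of its power into a vanishing fraction of the actuators, namely the weakest ones.
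\end{abstract}

\section{Introduction}
When a sensor responds to the product of an input and the state, the controller must spend input in order to see. Linear systems with bilinear observations \cite{SJD,tutorial} are a minimal model of this situation. They exhibit the dual effect \cite{Feldbaum,BT}, and yet the posterior of the state is Gaussian and is computed by a Kalman filter. The whole difficulty lies in choosing the inputs.

Sattar, Choi, Jedra, Fazel and Dean \cite{source} showed that the separation principle fails in this model and that the optimal policy need not be affine in the state estimate. They found the optimal policy for a special scalar problem with two decisions, and left longer horizons open. Cao et al.\ \cite{Cao} proposed a belief-space predictive controller and evaluated it empirically. Maynard-Zhang et al.\ \cite{MZ} proved that, for some scalar systems, the loss of the certainty-equivalent controller grows linearly with the horizon. These works show that something must replace the separation principle. To our knowledge, no earlier result identifies the replacement, or the optimal cost, for a multivariable class with a substantial dual effect.

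We do so for large systems with Gaussian random sensors. Up to normalization, this is the sensor ensemble of the random-system experiments in \cite{source,Cao}. Such a sensor responds to an input sequence, to leading order, only through its Gram matrix. Estimation and control can therefore be coordinated by attaching a price to that matrix. At a given price, the control problem is a linear quadratic regulator (LQR) with a modified input cost. If the feedback does not supply the desired excitation, the remainder is injected in directions where the modified cost nearly vanishes. We call this a \emph{priced separation principle}.

Several ingredients are classical. When sensing has its own decision variable, sensor design separates from control \cite{MPD,TS}. Here a single input does both jobs. Rewarding excitation in the cost and adding a probing signal are established heuristics in dual control \cite{FU,LB}, and sinusoids are standard in input design \cite{Mehra}. We use indefinite regulators \cite{Willems}, multipliers for quadratically constrained regulators \cite{Yak}, and Jensen's inequality for Riccati maps as in \cite{Sinopoli}. The self-consistency step is in the spirit of mean-field control \cite{HCM}, and the phase transition has the same mechanism as condensation in the spherical model \cite{BK}.

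The main work is to prove optimality against all policies. A competing policy knows the realized sensor and may be nonlinear, and its Gram matrix need not concentrate. The estimation cost is not known to have any convexity that would let us average that matrix. We instead prove a lower bound along each sample path, choosing the price after the path has been seen. High dimension alone does not make linear policies optimal: in Witsenhausen's problem \cite{Wit}, nonlinear policies keep their advantage as the dimension grows \cite{GS}.

\emph{Contributions:} All results are asymptotic in $n$, for Gaussian sensors and bounded plant data (Assumptions~\ref{a:plant} and~\ref{a:sensor}). (i) For every fixed horizon, linear feedback plus an open-loop signal is asymptotically optimal. No stability or further structure of the plant is needed. (ii) If there are no isolated cheap input directions, we give the optimal cost as a min--max formula and identify the feedback as a priced regulator. (iii) With many outputs, and under the regularity conditions of Assumption~\ref{a:avg}, we solve the average-cost problem with one scalar price and one probing frequency. (iv) For a bank of integrators we locate a phase transition exactly, and show that the LQG controller remains suboptimal in the limit.

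\section{Preliminaries and Problem Setting}
\emph{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\tr(X^\T Y)$. The eigenvalues of a Hermitian matrix are $\mu_1\le\mu_2\le\cdots$, and $\bar\mu_k=(\mu_1+\dots+\mu_k)/k$. Time blocks are indexed from $0$.

\subsection{The Control Problem}
The state $x_t\in\R^n$, input $u_t\in\R^p$ and output $y_t\in\R^m$ obey
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C(u_t)x_t+z_t,\qquad C(u)=C_0+\sum_{j=1}^p(u)_jC_j .
\end{equation}
The variables $x_0\sim\cN(\hat x_0,\Sigma_0)$, $w_t\sim\cN(0,\Sigma_w)$ and $z_t\sim\cN(0,\Sigma_z)$ are independent. The information $\cI_t$ consists of the inputs and outputs before time $t$ and an independent random seed. A policy $\pi$ chooses $u_t$ as a measurable function of $\cI_t$, and it may depend on all the system matrices. With $Q_t=Q$ for $t<T$, its cost is
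\[
J(\pi)=\E\Big[\sum_{t=0}^{T}x_t^\T Q_tx_t+\sum_{t=0}^{T-1}u_t^\T Ru_t\Big],\qquad J^\star=\inf_\pi J(\pi).
\]
We study a sequence of such problems indexed by $n$.

\begin{assumption}[Bounded data]\label{a:plant}
All data other than $C_1,\dots,C_p$ are deterministic, with $Q,Q_T\succeq0$ and $R,\Sigma_z\succ0$. For a constant $\kappa\ge1$, the matrices $A$, $B$, $Q$, $Q_T$, $R$, $R^{-1}$, $\Sigma_0$, $\Sigma_w$, $\Sigma_z^{-1}$ have norm at most $\kappa$, and $|\hat x_0|^2\le\kappa n$.
\end{assumption}

\begin{assumption}[Gaussian sensor]\label{a:sensor}
The entries of $C_1,\dots,C_p$ are independent $\cN(0,1/(mn))$ variables. Moreover $p\to\infty$ and $p=o(mn)$.
\end{assumption}

The matrix $C_0$ is arbitrary. The scaling makes $|(C(u)-C_0)x|^2$ have mean $|x|^2$ when $|u|^2=n$. The dimensions may be proportional, and $m<n$ is allowed. The sensor is drawn once and revealed to the controller. Costs are conditional on it, so $J^\star$ is a random variable.

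\subsection{State Estimation and the Input Gram Matrix}
Under any policy, $x_t$ given $\cI_t$ is $\cN(\hat x_t,\Sigma_t)$, where $(\hat x_t,\Sigma_t)$ comes from the Kalman filter with observation matrices $C(u_s)$ \cite[Lemma~1]{source}. In innovation form,
\begin{equation}\label{eq:kf}
\hat x_{t+1}=A\hat x_t+Bu_t+e_{t+1},\qquad e_{t+1}\mid\cI_t\sim\cN(0,N_{t+1}),\qquad N_{t+1}=A\Sigma_tA^\T+\Sigma_w-\Sigma_{t+1}.
\end{equation}
Put $e_0=\hat x_0$, and stack $u=(u_0,\dots,u_{T-1})$ and $e=(e_0,\dots,e_T)$. The matrices $\Sigma_t=\Sigma_t(u)$ and $N_t=N_t(u)$ depend only on $u_0,\dots,u_{t-1}$. Their norms are bounded in terms of $\kappa$ and $T$, because $\Sigma_t$ is at most the covariance of the uncontrolled state. We write $N(u)=\diag(e_0e_0^\T,N_1,\dots,N_T)$.

The \emph{Gram matrix} of the inputs is $\cG(u)=(u_s^\T u_t/n)_{s,t<T}$. For a matrix $D$ with $p\times p$ blocks $D_{st}$, put $\cG[D]=(\tr D_{st}/n)_{s,t<T}$. Thus $\cG(u)=\cG[uu^\T]$.

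For a $T\times T$ matrix $G\succeq0$, let $\bar\Sigma_t(G)$ and $\bar N_t(G)$ be the expectations of $\Sigma_t$ and $N_t$ when $C(u_s)$ is replaced by
\begin{equation}\label{eq:surrogate}
C_0+m^{-1/2}\sum_{j<T}(G^{1/2})_{sj}Z_j .
\end{equation}
Here the $Z_j$ are independent $m\times n$ matrices of independent standard Gaussians. These expectations depend only on the leading $t\times t$ block of $G$. For fixed $u$, the mean of $\Sigma_t(u)$ over the sensor is $\bar\Sigma_t(\cG(u))$. Put $\bar N(G)=\diag(e_0e_0^\T,\bar N_1(G),\dots,\bar N_T(G))$.

\subsection{The Priced Regulator}
By \eqref{eq:kf}, $J(\pi)=\E[q(u,e)+\sum_t\tr(Q_t\Sigma_t)]$, where
\[
q(u,e):=\sum_{t\le T}\hat x_t^\T Q_t\hat x_t+\sum_{t<T}u_t^\T Ru_t=u^\T Hu+2u^\T Fe+e^\T We .
\]
The matrices $H,F,W$ are determined by $A,B,Q,Q_T,R$, and their norms are bounded in terms of $\kappa$ and $T$. Also $q(u,e)\ge|u|^2/\kappa$.

A \emph{price} is a symmetric $T\times T$ matrix $\Lambda$. Subtracting the reward $n\langle\Lambda,\cG(u)\rangle$ from $q$ replaces $H$ by $H_\Lambda=H-\Lambda\otimes I_p$. Call a block matrix $\Phi$ \emph{causal} if $\Phi_{ts}=0$ for $s>t$, and put
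\[
\Pi(\Lambda,\Phi)=\Phi^\T H_\Lambda\Phi+\Phi^\T F+F^\T\Phi+W .
\]

\begin{lemma}[Priced regulator]\label{l:reg}
Suppose $H_\Lambda\succeq\delta I$ with $\delta>0$. There is a unique causal $\Phi_\Lambda$ such that $Y_\Lambda=H_\Lambda\Phi_\Lambda+F$ has $(Y_\Lambda)_{ts}=0$ for $s\le t$. It satisfies $\|\Phi_\Lambda\|\le T\|F\|/\delta$. With $\Pi_\Lambda=\Pi(\Lambda,\Phi_\Lambda)$, all $u$ and $e$ satisfy
\begin{equation}\label{eq:square}
q(u,e)=n\langle\Lambda,\cG(u)\rangle+e^\T\Pi_\Lambda e+2(u-\Phi_\Lambda e)^\T Y_\Lambda e+(u-\Phi_\Lambda e)^\T H_\Lambda(u-\Phi_\Lambda e).
\end{equation}
For every block-diagonal $N\succeq0$,
\begin{equation}\label{eq:min}
\tr(\Pi_\Lambda N)=\min_{\Phi\ \mathrm{causal}}\tr(\Pi(\Lambda,\Phi)N).
\end{equation}
\end{lemma}
\begin{proof}
Block column $s$ of $\Phi_\Lambda$ solves a linear system whose matrix is the principal submatrix of $H_\Lambda$ on the times $t\ge s$. This gives existence, uniqueness and the bound. Expanding the square gives \eqref{eq:square}. For causal $\Phi$, the diagonal blocks of $(\Phi-\Phi_\Lambda)^\T Y_\Lambda$ vanish, so \eqref{eq:square} with $u=\Phi e$ gives \eqref{eq:min}.
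\end{proof}

The policy $u=\Phi_0e$ is the LQG controller. Like that controller, $\Phi_\Lambda$ does not depend on the sensor or on the noise covariances.

\section{Main Results}
\subsection{Optimal Control over a Fixed Horizon}
Our first result gives the form of an asymptotically optimal policy for an arbitrary plant with bounded data.

\begin{theorem}[Linear feedback suffices]\label{t:linear}
Fix $T$ and $\eps>0$, and let Assumptions~\ref{a:plant} and~\ref{a:sensor} hold. There is $c>0$ such that, for all large $n$, some policy of the form
\begin{equation}\label{eq:policy}
u_t=\sum_{s\le t}\Phi_{ts}e_s+d_t
\end{equation}
has cost at most $J^\star+\eps n$ with probability at least $1-e^{-cmn}$ over the sensor. Here $d$ is a Gaussian vector, not necessarily centered, drawn before time $0$. Neither $\Phi$ nor the law of $d$ depends on the realized $C_1,\dots,C_p$.
\end{theorem}

Section~\ref{s:p1} contains the proof. By \eqref{eq:kf}, the input \eqref{eq:policy} is linear in $\hat x_0,\dots,\hat x_t$ and $d$. The realized sensor is used only inside the Kalman filter. So in this regime the nonlinearity found in \cite{source} can be replaced, at a vanishing cost per coordinate, by different gains and an open-loop signal.

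To obtain a formula for the cost, we exclude plants in which a bounded number of input directions are markedly cheaper than all the others.

\begin{assumption}[No isolated input directions]\label{a:iso}
For every fixed $k$ and $\Lambda$, $\mu_k(H_\Lambda)-\mu_1(H_\Lambda)\to0$.
\end{assumption}

This holds, for example, if $(A,B,Q,Q_T,R)$ is a direct sum of subsystems and the smallest number of copies of any subsystem tends to infinity. The sensor still couples all of them. For $H_\Lambda\succ0$, define
\begin{equation}\label{eq:F}
\cF(G,\Lambda)=\langle\Lambda,G\rangle+\frac1n\tr\big(\Pi_\Lambda\bar N(G)\big)+\frac1n\sum_{t\le T}\tr\big(Q_t\bar\Sigma_t(G)\big).
\end{equation}

\begin{theorem}[Priced separation]\label{t:value}
Fix $T$, and let Assumptions~\ref{a:plant}--\ref{a:iso} hold. Then $J^\star/n-\cJ\to0$ in probability, where
\[
\cJ=\inf_{G\succeq0}\ \sup_{\Lambda:\,H_\Lambda\succ0}\cF(G,\Lambda).
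\]
In Theorem~\ref{t:linear} one can take $\Phi=\Phi_\Lambda$ for a price with $H_\Lambda\succ0$, and $d$ centered with $\E\,d^\T H_\Lambda d\le\eps n$.
\end{theorem}

We prove this in Section~\ref{s:p2}. In \eqref{eq:F}, the filtering quantities depend only on $G$ and the regulator depends only on $\Lambda$. Both matrices are $T\times T$, whatever the size of the system. The last inequality says that probing takes place only where the price nearly pays for it.

\subsection{Long-Run Average Cost}
Let $J_\infty(\pi)=\limsup_{T}T^{-1}\E\sum_{t<T}(x_t^\T Qx_t+u_t^\T Ru_t)$ and $J_\infty^\star=\inf_\pi J_\infty(\pi)$. The horizon now tends to infinity before the dimension does. When $e^{i\omega}$ is not an eigenvalue of $A$, put
\[
\Psi(\omega)=R+B^\T(e^{-i\omega}I-A^\T)^{-1}Q(e^{i\omega}I-A)^{-1}B,\qquad \lambda_c=\inf_\omega\mu_1(\Psi(\omega)).
\]
Thus $\lambda_c$ is the least cost per unit power of a sinusoidal input.

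\begin{assumption}\label{a:avg}
(i) $m/(n+p)\to\infty$, and $\Sigma_z=\sigma^2I$ with $\sigma$ fixed. (ii) $Q,\Sigma_w\succeq I/\kappa$, the pair $(A,B)$ is stabilizable, and its LQR Riccati solution has norm at most $\kappa$. (iii) For every fixed $k$, $\inf_\omega\mu_k(\Psi(\omega))-\lambda_c\to0$.
\end{assumption}

For $0\le\lambda<\lambda_c$, let $K_\lambda$ be the stabilizing solution of the Riccati equation with input weight $R-\lambda I$:
\begin{equation}\label{eq:ric}
\begin{gathered}
K_\lambda=Q+A^\T K_\lambda A-P_\lambda,\qquad P_\lambda=L_\lambda^\T R_\lambda L_\lambda,\\
L_\lambda=-R_\lambda^{-1}B^\T K_\lambda A,\qquad R_\lambda=R-\lambda I+B^\T K_\lambda B\succ0 .
\end{gathered}
\end{equation}
It exists even when $R-\lambda I$ is indefinite, as we recall in Section~\ref{s:p3}. For $S\succ0$, let $\Sigma[S]$ be the unique positive definite solution of the filter Riccati equation $\Sigma=A(\Sigma^{-1}+S)^{-1}A^\T+\Sigma_w$. Put
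\[
S(g)=\frac{C_0^\T C_0+gI}{\sigma^2},\qquad \Sigma(g)=\Sigma[S(g)],\qquad h(g,\lambda)=\lambda g+\frac1n\tr\big(K_\lambda\Sigma_w+P_\lambda\Sigma(g)\big).
\]

\begin{theorem}[One price and one frequency]\label{t:avg}
Let Assumptions~\ref{a:plant}, \ref{a:sensor} and~\ref{a:avg} hold. Then $J_\infty^\star/n-\cJ_\infty\to0$ in probability, where
\[
\cJ_\infty=\inf_{g>0}\ \sup_{0\le\lambda<\lambda_c}h(g,\lambda).
\]
For every $\eps>0$, with probability tending to one, a cost of at most $J^\star_\infty+\eps n$ is achieved by a policy
\begin{equation}\label{eq:avgpolicy}
u_t=L_\lambda(\tilde x_t-s_t)+d_t+f_t .
\end{equation}
Here $\tilde x_t$ is a Kalman estimate computed from measurements degraded to a constant precision. The signal $d_t$ is a sinusoid of one frequency with a random vector amplitude, and $s_t$ is the steady-state response to it. Both vanish unless $\lambda\ge(1-\eps)\lambda_c$. The safeguard $f_t$ satisfies $\limsup_t\Pr(f_t\ne0)\le\eps$.
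\end{theorem}

The proof is in Section~\ref{s:p3}. The plant may be unstable. The controller first obtains information by acting as if inputs were cheaper than they are. It adds a probing signal only when the price approaches its ceiling $\lambda_c$.

\subsection{A Phase Transition}
Consider $n$ integrators with actuators of different strengths:
\begin{equation}\label{eq:bank}
p=n,\quad A=Q=\Sigma_w=I,\quad R=rI,\quad C_0=0,\quad B=\diag(b_1,\dots,b_n),\quad b_i=1+\tfrac{i-1}{n}.
\end{equation}
Here $r>0$ is fixed, and $\lambda_c=r+1/4$ is attained at $\omega=\pi$. Define
\[
K_\lambda(b)=\frac12+\sqrt{\frac14+\frac{r-\lambda}{b^2}},\qquad
s(g)=\frac12+\sqrt{\frac14+\frac{\sigma^2}{g}},\qquad
\Gamma_b(\lambda)=\int_b^2\frac{dy}{y\sqrt{y^2+4(r-\lambda)}} .
\]
Then $-s'(g)=\sigma^2/\sqrt{g^4+4\sigma^2g^3}$ and $\Gamma_1(\lambda_c)=\pi/3$. Let $\sigma_c$ be the unique value of $\sigma$ for which $-s'(\pi/3)=\lambda_c$. Define $(g^\star,\lambda^\star)$ by
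\[
\lambda^\star=-s'(g^\star)\quad\text{and}\quad
\begin{cases}g^\star=\Gamma_1(\lambda^\star),&\sigma\le\sigma_c,\\ \lambda^\star=\lambda_c,&\sigma>\sigma_c.\end{cases}
\]
The \emph{actuator powers} $(g_1,\dots,g_n)$ of a policy are any limit point of $(T^{-1}\sum_{t<T}\E(u_t)_i^2)_{i\le n}$ along horizons on which $\E|x_T|^2$ stays bounded. They exist whenever $J_\infty$ is finite.

\begin{theorem}[Concentration of input power]\label{t:phase}
Consider \eqref{eq:bank} under Assumptions~\ref{a:plant}, \ref{a:sensor} and~\ref{a:avg}(i). The following hold on events whose probabilities tend to one.
\begin{enumerate}
\item[(a)] $J_\infty^\star/n\to j^\star:=\lambda^\star g^\star+s(g^\star)+\int_1^2K_{\lambda^\star}(b)\,db$.
\item[(b)] Every sequence of policies with $J_\infty/n\to j^\star$ satisfies
\[
\frac1n\sum_ig_i\to g^\star,\qquad \frac1n\sum_{i:\,b_i\ge b}g_i\to\Gamma_b(\lambda^\star)\quad\text{for every }b\in(1,2].
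\]
The remaining power $g^\star-\Gamma_1(\lambda^\star)$ is carried by a vanishing fraction of the actuators, the weakest ones. It is zero for $\sigma\le\sigma_c$, and equals $g^\star-\pi/3>0$ for $\sigma>\sigma_c$.
\item[(c)] The LQG controller $u_t=L_0\hat x_t$ has $\liminf J_\infty/n\ge j_0:=s(\Gamma_1(0))+\int_1^2K_0(b)\,db$. We have $j_0>j^\star$ for every $\sigma$, and $j_0/j^\star\to\infty$ as $\sigma\to\infty$.
\end{enumerate}
\end{theorem}

See Section~\ref{s:p4} for the proof. Since (b) covers every asymptotically optimal policy, the transition is a property of the control problem itself.

\section{Proofs of Main Results}
In Sections~\ref{s:conc}--\ref{s:p2}, $c$ denotes a constant that depends only on $\kappa$ and $T$, and $c_\delta$ may also depend on $\delta$. Their values may change between lines.

We use the following standard facts \cite{BLM,Ver}. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. The unit ball and unit sphere of $\R^a$ have $\rho$-nets of size at most $(1+2/\rho)^a$.

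\subsection{Two Concentration Lemmas}\label{s:conc}
\begin{lemma}[Uniform dependence on the Gram matrix]\label{l:sensor}
Let $M$ be a deterministic $n\times n$ matrix with $\|M\|\le1$.
\begin{enumerate}
\item[(a)] For $G,G'\succeq0$, $\ |\tr M(\bar\Sigma_t(G)-\bar\Sigma_t(G'))|\le cn\|G-G'\|^{1/2}$.
\item[(b)] Fix $g,\tau>0$. For some $c'>0$ and all large $n$, with probability at least $1-e^{-c'mn}$,
\[
\sup_{|u|^2\le gn}\big|\tr M\big(\Sigma_t(u)-\bar\Sigma_t(\cG(u))\big)\big|\le\tau n .
\]
\end{enumerate}
Both statements also hold with $N_t,\bar N_t$ in place of $\Sigma_t,\bar\Sigma_t$.
\end{lemma}
\begin{proof}
Let $O$ be the covariance of the uncontrolled trajectory $(x_0,\dots,x_t)$, so $\|O\|\le c$. By Gaussian conditioning, $\Sigma_t$ is the last diagonal block of $O^{1/2}(I+V^\T V)^{-1}O^{1/2}$, where
\[
V=\diag\big(\Sigma_z^{-1/2}C(u_0),\dots,\Sigma_z^{-1/2}C(u_{t-1}),0\big)\,O^{1/2}.
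\]
For two matrices $V$ and $V_1$,
\[
(I+V^\T V)^{-1}-(I+V_1^\T V_1)^{-1}=(I+V^\T V)^{-1}\big[V^\T(V_1-V)+(V_1-V)^\T V_1\big](I+V_1^\T V_1)^{-1}.
\]
Since $\|V(I+V^\T V)^{-1}\|\le1/2$, this has Frobenius norm at most $\|V-V_1\|_F$. Hence $\tr(M\Sigma_t)/n$ is a $cn^{-1/2}$-Lipschitz function of the observation matrices, in Frobenius norm.

For (a), use the same $Z_j$ in \eqref{eq:surrogate} for $G$ and $G'$. The mean squared distance between the two sequences of observation matrices is $n\|G^{1/2}-G'^{1/2}\|_F^2\le nT\|G-G'\|$.

For (b), let $\mathsf C$ be the $mn\times p$ matrix with columns $\operatorname{vec}C_j$. For fixed $u$ in the ball, $\tr(M\Sigma_t(u))/n$ is $c\sqrt g$-Lipschitz in $\mathsf C$. It is therefore within $\tau/2$ of its mean, except with probability $2e^{-\tau^2mn/(cg)}$. For large $n$ we have $\|\mathsf C\|\le3$, except with probability $e^{-mn/2}$. On that event the same function is $c$-Lipschitz in $u/\sqrt n$. By (a), its mean is continuous in $u/\sqrt n$ on the ball, uniformly in $n$. A union bound over a net of size $e^{O(p)}=e^{o(mn)}$ proves (b).

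The statements for $N_t$ follow from \eqref{eq:kf}, using $M$ and $A^\T MA$.
\end{proof}

Because (b) is uniform in $u$, it applies to inputs chosen with knowledge of the sensor. In the next lemma the sensor is fixed and arbitrary.

\begin{lemma}[Innovation fluctuations]\label{l:mart}
Consider any policy and a deterministic matrix $M$. Then
\[
\E|e^\T Me-\tr(MN(u))|\le c\|M\|\sqrt n,
\]
and the quantity inside the absolute value has mean zero. If each $v_t$ is $\cI_t$-measurable and square integrable, and $Y$ is deterministic with $Y_{ts}=0$ for $s\le t$, then $\E|v^\T Ye|\le c\|Y\|(\E|v|^2)^{1/2}$.
\end{lemma}
\begin{proof}
For $s>t$ and given $\cI_{s-1}$, the variable $v_t^\T Y_{ts}e_s$ is centered with variance at most $c\|Y\|^2|v_t|^2$. This proves the second claim. It also handles the off-diagonal terms in the first, since $\E|e|^2\le cn$. For $s\ge1$ and given $\cI_{s-1}$, the variable $e_s^\T M_{ss}e_s$ has mean $\tr(M_{ss}N_s)$ and variance at most $c\|M\|^2n$.
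\end{proof}

\subsection{Proof of Theorem~\ref{t:linear}}\label{s:p1}
\begin{proof}
Choose $c_0=c_0(\kappa,T)>0$ such that the zero input costs at most $c_0n$, and put $\bar g=2\kappa c_0$. We prove the theorem with $4\eps$ in place of $\eps$.

\medskip\noindent\textbf{Step 1: Setting aside a subspace.}
Let $\cU$ be a proper subspace of $\R^p$. Let $\cV$ be the space of input sequences with all entries in $\cU^\perp$. Write $u=a+v$, with $a_t\in\cU$ for all $t$ and $v\in\cV$. Then $\cG(u)=\cG(a)+\cG(v)$.

For a deterministic $a$, let $e^a$ be $e$ with its zeroth block enlarged to $(a,\hat x_0)$. Then $q(a+v,e)$ is a quadratic form in $(v,e^a)$. In the rest of this proof, $H,F,W$ denote the blocks of this form, and $H_\Lambda,\Phi_\Lambda,Y_\Lambda,\Pi_\Lambda$ are built from them. In particular $H_\Lambda$ is the compression of the original matrix to $\cV$. When $|a|^2\le\bar gn$, Lemmas~\ref{l:reg} and~\ref{l:mart} hold for $(v,e^a)$, with the same proofs and with constants independent of $\cU$. We write $N^a(u)$ for $N(u)$ with the enlarged zeroth block.

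A \emph{plan} is a pair $\theta=(a,G)$ with $a_t\in\cU$, $G\succeq0$ and $|a|^2/n+\tr G\le\bar g$. The matrix $G$ is the intended Gram matrix of $v$. Let $\bar N(\theta)$ be $\bar N(G+\cG(a))$ with the enlarged zeroth block, and put
\[
\mathcal E(\theta)=\frac1n\sum_t\tr\big(Q_t\bar\Sigma_t(G+\cG(a))\big),\qquad
\cF(\theta,\Lambda)=\langle\Lambda,G\rangle+\frac1n\tr(\Pi_\Lambda\bar N(\theta))+\mathcal E(\theta).
\]
For $\cU=\{0\}$ this is \eqref{eq:F}. The function $\cF(\theta,\cdot)$ is smooth on $\{H_\Lambda\succ0\}$. By \eqref{eq:min} it is concave there, with gradient $G-\cG[\Phi_\Lambda\bar N(\theta)\Phi_\Lambda^\T]$.

If $H_\Lambda\succ0$, then $\Lambda\preceq\|H\|I$. Taking $\Phi=0$ in \eqref{eq:min}, and using $q\ge0$, we get
\begin{equation}\label{eq:bounds}
\cF(\theta,\Lambda)\le c_1,\qquad \cF((0,0),\Lambda)\le c_0,\qquad \cF(\theta,0)\ge0,
\end{equation}
where $c_1>0$ depends only on $\kappa$ and $T$.

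\medskip\noindent\textbf{Step 2: Choosing the subspace.}
Fix $\delta\in(0,1/(2\kappa))$, $\gamma>0$ and an integer $k$. Their values are chosen in Step~4 and do not depend on $\cU$ or $n$. Put $\ell=2\sqrt{c_1/\gamma}$. We claim that some $\cU$, of dimension bounded independently of $n$, satisfies
\begin{equation}\label{eq:regular}
\|\Lambda\|_F\le\ell\ \text{ and }\ \bar\mu_k(H_\Lambda)\ge2\delta\quad\Longrightarrow\quad H_\Lambda\succeq\delta I .
\end{equation}
Take a finite $\delta/2$-net of the ball $\|\Lambda\|_F\le\ell$, and start from $\cU=\{0\}$. Suppose a net point $\Lambda'$ has $\mu_1(H_{\Lambda'})<3\delta/2\le\mu_k(H_{\Lambda'})$. An orthonormal eigenbasis then has fewer than $k$ vectors with eigenvalue below $3\delta/2$. Add all their time components to $\cU$.

After this change $H_{\Lambda'}\succeq(3\delta/2)I$, and further compression preserves that inequality. Each net point is thus treated at most once, and adds at most $kT$ dimensions. Since $p\to\infty$, we have $\dim\cV\ge k$ throughout when $n$ is large.

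When the process stops, let $\Lambda$ satisfy the hypothesis of \eqref{eq:regular}, and let $\Lambda'$ be the nearest net point. Then $\mu_k(H_{\Lambda'})\ge3\delta/2$, so $\mu_1(H_{\Lambda'})\ge3\delta/2$, and hence $\mu_1(H_\Lambda)\ge\delta$.

\medskip\noindent\textbf{Step 3: A price and a probing signal for each plan.}
Let $\Lambda_\theta$ maximize $\cF(\theta,\Lambda)-\frac\gamma2\|\Lambda\|_F^2$ over the compact convex set
\[
\{\Lambda:\ \|\Lambda\|_F\le\ell,\ \bar\mu_k(H_\Lambda)\ge2\delta\}.
\]
The point $\Lambda=0$ is strictly feasible. By \eqref{eq:bounds}, $\|\Lambda_\theta\|_F^2\le2c_1/\gamma<\ell^2$, so the first constraint is inactive. For the second, Ky Fan's formula gives
\[
k\bar\mu_k(H_\Lambda)=\min\{\tr(H_\Lambda P):\ 0\preceq P\preceq I,\ \tr P=k\}.
\]
The supergradients of this function of $\Lambda$ are the matrices $-n\cG[P]$ with $P$ a minimizer. Write $\Lambda=\Lambda_\theta$ and $\Phi=\Phi_\Lambda$. The Karush--Kuhn--Tucker conditions give a nonnegative multiple $D$ of such a $P$ with
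\begin{equation}\label{eq:kkt}
\cG[\Phi\bar N(\theta)\Phi^\T+D]=G-\gamma\Lambda,\qquad \tr(H_\Lambda D)=2\delta\tr D,\qquad \|D\|\le\frac{\tr D}{k}.
\end{equation}
Here $\|\gamma\Lambda\|_F\le2\sqrt{c_1\gamma}$. For small $\gamma$ it follows that $\tr D\le(\bar g+1)n$. By \eqref{eq:regular}, $\|\Phi\|\le c_\delta$, whatever the values of $\gamma$ and $k$.

Put $\Pi^0=\Pi(0,\Phi)$, so $\|\Pi^0\|\le c_\delta$. By \eqref{eq:kkt}, the planned cost satisfies
\begin{equation}\label{eq:primal}
\begin{aligned}
\cP(\theta)&:=\frac1n\tr(\Pi^0\bar N(\theta))+\frac1n\tr(HD)+\mathcal E(\theta)\\
&=\cF(\theta,\Lambda)-\gamma\|\Lambda\|_F^2+\frac{2\delta}{n}\tr D\ \le\ \cF(\theta,\Lambda)+2\delta(\bar g+1).
\end{aligned}
\end{equation}
Let $\cF_\star=\inf_\theta\cF(\theta,\Lambda_\theta)$. By \eqref{eq:bounds} and the choice of $\Lambda_\theta$, we have $0\le\cF_\star\le c_0$. Nothing constructed so far depends on the realized sensor.

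\medskip\noindent\textbf{Step 4: Upper bound.}
Take a plan $\theta=(a,G)$ with $\cF(\theta,\Lambda_\theta)\le\cF_\star+\eps$. Use the policy
\[
u=a+v,\qquad v=\Phi e^a+d,\qquad d\sim\cN(0,D).
\]
It has the form \eqref{eq:policy} once the terms involving $a$ are absorbed into the mean of $d$. We show that its Gram matrix follows the plan.

Apply Lemma~\ref{l:sensor}(b), with $g=\bar g+T$ and tolerance $\tau$, to the normalized versions of the matrices $Q_t$, $\Pi^0_{ss}$ and $\Phi_{t's}^\T\Phi_{ts}$ for $s\ge1$. Their number depends only on $T$. Fix a sensor for which all these conclusions hold.

Put $\Xi=\cG(v)-\cG[\Phi N^a(u)\Phi^\T+D]$. Then
\begin{equation}\label{eq:xi}
\E\|\Xi\|\le c_\delta(n^{-1/2}+k^{-1/2}).
\end{equation}
To see this, expand each entry of $n\cG(v)$. The terms quadratic in $e^a$ are covered by Lemma~\ref{l:mart}. The terms bilinear in $d$ and $e_s$ with $s\ge1$ are centered with variance at most $c_\delta n$, because $d$ is $\cI_0$-measurable. The terms bilinear in $d$ and $e^a_0$ are centered with variance at most $c_\delta n\|D\|\le c_\delta n^2/k$. Finally, $d_s^\T d_t$ has mean $\tr D_{st}$ and variance at most $2\|D\|_F^2\le cn^2/k$.

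Let $\Delta_t$ be the norm of the leading $t\times t$ block of $\cG(v)-G$, with $\Delta_0=0$. Since $\Phi$ is causal, the leading $(t+1)\times(t+1)$ block of $\cG[\Phi N^a(u)\Phi^\T]$ involves only the zeroth block and $N_1,\dots,N_t$. These depend only on $u_0,\dots,u_{t-1}$.

If $\Delta_t\le1$, the sequence $(u_0,\dots,u_{t-1},0,\dots,0)$ has squared norm at most $(\bar g+T)n$. Apply Lemma~\ref{l:sensor}(b) to it. Then apply Lemma~\ref{l:sensor}(a) to the leading $t\times t$ blocks of $\cG(u)$ and $G+\cG(a)$, padded with zeros. With \eqref{eq:kkt} this gives
\begin{equation}\label{eq:rec}
\Delta_{t+1}\le\|\Xi\|+2\sqrt{c_1\gamma}+c_\delta\big(\tau+\sqrt{\Delta_t}\big)\qquad\text{whenever }\Delta_t\le1 .
\end{equation}
Given $\eta\in(0,1)$, choose $\tau\le\eta$ and $\gamma$ so small that \eqref{eq:rec} yields $\Delta_T\le\eta$ whenever $\|\Xi\|\le\tau$. By \eqref{eq:xi} and Markov's inequality, $\Pr(\Delta_T>\eta)\le\eta$ for large $k$ and $n$.

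The terms of $q$ that are bilinear in $d$ and $e^a$ have mean zero. Hence, by Lemma~\ref{l:mart},
\[
J(\pi)=\E\Big[\tr(\Pi^0N^a(u))+\sum_t\tr(Q_t\Sigma_t(u))\Big]+\tr(HD).
\]
The integrand is at most $c_\delta n$. When $\Delta_T\le\eta$, Lemma~\ref{l:sensor} places it within $c_\delta\sqrt\eta\,n$ of its planned value. Thus $J(\pi)/n\le\cP(\theta)+c_\delta\sqrt\eta$.

We can now fix the parameters. Choose $\delta$ with $2\delta(\bar g+1)\le\eps$, then $\eta$ with $c_\delta\sqrt\eta\le\eps$, then $\tau$ and $\gamma$, then $k$, and last $\cU$. By \eqref{eq:primal},
\begin{equation}\label{eq:upper}
J(\pi)/n\le\cF_\star+3\eps .
\end{equation}

\medskip\noindent\textbf{Step 5: Lower bound for all policies.}
In this step $c'$ may depend on all the parameters fixed so far, but not on $n$. The set of plans is bounded in the metric $|a-a'|/\sqrt n+\|G-G'\|$, and its dimension is bounded. For $\rho\in(0,1)$ it therefore has a $\rho$-net $\theta_j=(a_j,G_j)$, $j\le j_{\max}$, with $j_{\max}$ bounded independently of $n$.

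Write $\Lambda_j,\Phi_j,Y_j,\Pi_j$ for the objects attached to $\theta_j$. Their norms are at most $c'$. Apply Lemma~\ref{l:sensor}(b), with $g=\bar g$ and tolerance $\rho$, to the normalized versions of all $Q_t$ and $(\Pi_j)_{ss}$, $s\ge1$. Fix a sensor for which these conclusions hold. This event does not refer to any policy.

Take any policy with $J(\pi)\le c_0n$, so that $\E|u|^2\le\kappa c_0n$. Decompose its inputs as $u=a+v$, where now both parts are random. For each $j$ define, on the whole probability space,
\[
\zeta_j=\big|(e^{a_j})^\T\Pi_je^{a_j}-\tr(\Pi_jN^{a_j}(u))\big|+2\big|(v-\Phi_je^{a_j})^\T Y_je^{a_j}\big| .
\]
The sequence $v-\Phi_je^{a_j}$ is adapted, so Lemma~\ref{l:mart} gives $\E\zeta_j\le c'\sqrt n$.

We bound $X=q(u,e)+\sum_t\tr(Q_t\Sigma_t(u))$ on each sample path. If $|u|^2>\bar gn$, then $X\ge|u|^2/\kappa\ge n\cF_\star$. Otherwise $(a,\cG(v))$ is a plan, and we choose $\theta_j$ within $\rho$ of it. Replacing $a$ by $a_j$ changes $q$ by at most $c\rho(n+\sqrt n|e|)$. Dropping the last term in \eqref{eq:square} gives
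\[
q(a_j+v,e)\ge n\langle\Lambda_j,\cG(v)\rangle+\tr(\Pi_jN^{a_j}(u))-\zeta_j .
\]
We have $\|\cG(v)-G_j\|\le\rho$ and $\|\cG(u)-G_j-\cG(a_j)\|\le c\rho$. By Lemma~\ref{l:sensor}, the first two terms on the right, together with $\sum_t\tr(Q_t\Sigma_t(u))$, are therefore at least $n\cF(\theta_j,\Lambda_j)-c'\sqrt\rho\,n$. So on every path,
\[
X\ge n\cF_\star-c'\sqrt\rho\,n-c\rho\sqrt n\,|e|-\sum_j\zeta_j .
\]
Taking expectations gives $J(\pi)/n\ge\cF_\star-c'\sqrt\rho-c'j_{\max}/\sqrt n$. Choose $\rho$ small and then $n$ large. Policies with $J(\pi)>c_0n$ cost more than $n\cF_\star$ in any case, so
\begin{equation}\label{eq:lower}
J^\star/n\ge\cF_\star-\eps .
\end{equation}
Inequalities \eqref{eq:upper} and \eqref{eq:lower} prove the cost bound. We used Lemma~\ref{l:sensor}(b) a bounded number of times, which gives the stated probability.
\end{proof}

\subsection{Proof of Theorem~\ref{t:value}}\label{s:p2}
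\begin{proof}
The eigenvalues of $H_\Lambda$ are $1$-Lipschitz in $\Lambda$, so the convergence in Assumption~\ref{a:iso} is uniform on bounded sets. Hence \eqref{eq:regular} holds with $\cU=\{0\}$ for large $n$. Run the previous proof with this choice. The policy is $u=\Phi_\Lambda e+d$, and \eqref{eq:kkt} gives $\E\,d^\T H_\Lambda d=2\delta\tr D\le\eps n$. By \eqref{eq:upper} and \eqref{eq:lower}, it remains to show that $\cF_\star\le\cJ\le\cF_\star+3\eps$.

If $\tr G\le\bar g$, then $G$ is a plan and $\sup_\Lambda\cF(G,\Lambda)\ge\cF_\star$. If $\tr G>\bar g$, take $\Lambda=I/(2\kappa)$. Since $q\ge|u|^2/\kappa$, we have $H_\Lambda\succ0$ and $\Pi_\Lambda\succeq0$. Thus $\cF(G,\Lambda)\ge\bar g/(2\kappa)=c_0\ge\cF_\star$. This proves $\cJ\ge\cF_\star$.

For the other inequality, take $G,\Phi,D$ from Step~4. There is $G'\succeq0$ with
\[
G'=\cG[\Phi\bar N(G')\Phi^\T+D].
\]
Indeed, each leading block of the right side is positive semidefinite and depends only on the next smaller leading block of $G'$, so $G'$ is defined recursively. The recursion \eqref{eq:rec} applies to $G'-G$ with $\Xi=0$ and $\tau=0$. It gives $\|G'-G\|\le\eta$.

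Let $\Lambda'$ be any price with $H_{\Lambda'}\succ0$. Use $\Phi$ as a competitor in \eqref{eq:min}, and note that $n\langle\Lambda',\cG[D]\rangle\le\tr(HD)$. With Lemma~\ref{l:sensor}(a), we obtain
\[
\cF(G',\Lambda')\le\langle\Lambda',\cG[D]\rangle+\frac1n\tr(\Pi^0\bar N(G'))+\mathcal E(G')\le\cP(G)+c_\delta\sqrt\eta\le\cF_\star+3\eps .
\]
Taking the supremum over $\Lambda'$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:avg}}\label{s:p3}
\begin{proof}
Here $c$ depends only on $\kappa$ and $\sigma$, and $c_\eps$ may also depend on $\eps\in(0,1)$.

\medskip\noindent\textbf{Step 1: The sensor is nearly isotropic.}
We claim that for some $\eta=\eta_n\to0$, with probability tending to one,
\begin{equation}\label{eq:isotropy}
(1-\eta)S(|u|^2/n)\preceq\sigma^{-2}C(u)^\T C(u)\preceq(1+\eta)S(|u|^2/n)\qquad\text{for all }u\in\R^p .
\end{equation}
Put $X(u)=C(u)-C_0$. Fix $u$ with $|u|^2=n$, a unit vector $x$, and a unit vector $y$ in the range of $C_0$. Then $X(u)x\sim\cN(0,I/m)$. So each of
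\[
|X(u)x|^2-|u|^2|x|^2/n\qquad\text{and}\qquad y^\T X(u)x
\]
exceeds $t\in(0,1)$ in absolute value with probability at most $2e^{-mt^2/8}$.

These expressions are linear or quadratic forms in each argument. Restricting one argument to a $1/4$-net of its sphere loses at most a factor $2$ in the supremum. The product of the nets has at most $9^{2n+p}$ points. Hence, with probability tending to one, both suprema are at most $\eta/2$ for $\eta=c\sqrt{(n+p)/m}$.

Now expand $|C_0x+X(u)x|^2$ and use $2|C_0x|\sqrt g|x|\le|C_0x|^2+g|x|^2$ with $g=|u|^2/n$. This proves \eqref{eq:isotropy}. Fix a sensor that satisfies it.

\medskip\noindent\textbf{Step 2: The regulator.}
For a square-summable trajectory of $x_{t+1}=Ax_t+Bu_t$, put
\[
\mathcal C_\lambda=\sum_{t\ge0}\big(x_t^\T Qx_t+u_t^\T(R-\lambda I)u_t\big).
\]
If $x_0=0$, Parseval's identity gives $\mathcal C_0\ge\lambda_c\sum_t|u_t|^2$. Applying this to one impulse followed by LQR feedback shows $\lambda_c\le c$. Also $\lambda_c\ge1/\kappa$. For $0\le\lambda\le(1-\eps)\lambda_c$ and $x_0=0$, we get
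\[
\mathcal C_\lambda\ge\eps\,\mathcal C_0\ge\frac\eps\kappa\sum_t(|x_t|^2+|u_t|^2).
\]
Every trajectory from $x_0$ is the sum of a trajectory from $0$ and the LQR trajectory, whose $\ell^2$ norm is at most $\kappa|x_0|$. So $\mathcal C_\lambda$ has a unique minimizer, which is linear in $x_0$ and has norm at most $c_\eps|x_0|$.

Call the minimum $x_0^\T K_\lambda x_0$. The principle of optimality gives \eqref{eq:ric} and $u_t=L_\lambda x_t$. Here $R_\lambda\succ0$, because $u^\T R_\lambda u$ is the least cost from $x_0=0$ with $u_0=u$. With $A_\lambda=A+BL_\lambda$, the norm bound gives
\begin{equation}\label{eq:unif}
\|K_\lambda\|+\|L_\lambda\|+\|P_\lambda\|+\sum_{t\ge0}\|A_\lambda^t\|\le c_\eps .
\end{equation}
For the last term, note that $Z=\sum_t(A_\lambda^t)^\T A_\lambda^t$ satisfies $I\preceq Z\preceq c_\eps I$ and $A_\lambda^\T ZA_\lambda=Z-I\preceq(1-1/c_\eps)Z$.

As a minimum of affine functions, $K_\lambda$ is concave in $\lambda$. The minimizer depends continuously on $\lambda$, so $-K_\lambda'=\sum_t(A_\lambda^t)^\T L_\lambda^\T L_\lambda A_\lambda^t\succeq0$. Put $N(g)=A\Sigma(g)A^\T+\Sigma_w-\Sigma(g)\succeq0$. By \eqref{eq:ric},
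\begin{equation}\label{eq:h2}
h(g,\lambda)=\lambda g+\tfrac1n\tr\big(Q\Sigma(g)+K_\lambda N(g)\big).
\end{equation}
Thus $h(g,\cdot)$ is concave and $h(g,0)\ge0$. It follows that
\begin{equation}\label{eq:shrink}
\max_{0\le\lambda\le(1-\eps)\lambda_c}h(g,\lambda)\ge(1-\eps)\cJ_\infty\qquad\text{for all }g>0 .
\end{equation}
Moreover $\|\Sigma(g)\|\le c(1+1/g)$ and $K_\lambda\preceq K_0$, so $\cJ_\infty\le\sup_\lambda h(1,\lambda)\le c$.

\medskip\noindent\textbf{Step 3: The filter.}
For $Y\succ0$ put $\varphi(Y)=(AY^{-1}A^\T+\Sigma_w)^{-1}$. Then
\[
x^\T\varphi(Y)x=\min_z\big[z^\T Yz+(x-Az)^\T\Sigma_w^{-1}(x-Az)\big].
\]
So $\varphi$ is monotone and concave, and $\varphi(\alpha Y)\succeq\alpha\varphi(Y)$ for $0<\alpha\le1$. For $\Omega\succeq0$ and $S\succ0$ we have the comparison principle
\begin{equation}\label{eq:compare}
\Omega\preceq\varphi(\Omega+S)\quad\Longrightarrow\quad\Omega\preceq\Sigma[S]^{-1}.
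\end{equation}
Indeed, the iterates of $\Omega\mapsto\varphi(\Omega+S)$ then increase and are bounded by $\Sigma_w^{-1}$, so they converge to the fixed point. By \eqref{eq:compare}, $\Sigma[S]$ decreases in $S$, and $\Sigma[\alpha S]\preceq\Sigma[S]/\alpha$ for $0<\alpha\le1$.

\medskip\noindent\textbf{Step 4: Lower bound.}
Let $J_\infty(\pi)<\infty$. Since $Q\succ0$, there are horizons $T\to\infty$ along which $\E|x_T|^2$ is bounded. Pass to a subsequence along which the time averages of $\E|u_t|^2/n$, $\E\Sigma_t$ and $\E\Sigma_t^{-1}$ over $1\le t<T$ converge. Call the limits $g$, $\Sigma^{\rm av}$ and $\Omega$. By \eqref{eq:ric},
\[
x^\T Qx+u^\T(R-\lambda I)u+(Ax+Bu)^\T K_\lambda(Ax+Bu)=x^\T K_\lambda x+(u-L_\lambda x)^\T R_\lambda(u-L_\lambda x).
\]
At $(x_t,u_t)$, the conditional mean of the last term is at least $\tr(P_\lambda\Sigma_t)$. Summing over time gives
\begin{equation}\label{eq:avglower}
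J_\infty(\pi)\ge\lambda gn+\tr(K_\lambda\Sigma_w)+\tr(P_\lambda\Sigma^{\rm av}).
\end{equation}
By \eqref{eq:isotropy}, $\Sigma_{t+1}^{-1}\preceq\varphi(\Sigma_t^{-1}+(1+\eta)S(|u_t|^2/n))$. The function $S(\cdot)$ is affine and $\Sigma_t^{-1}\preceq\Sigma_w^{-1}$. So Jensen's inequality gives $\Omega\preceq\varphi(\Omega+(1+\eta)S(g'))$ for every $g'>g$. Convexity of the matrix inverse and Step~3 now give
\begin{equation}\label{eq:jensen}
\Sigma^{\rm av}\succeq\Omega^{-1}\succeq\Sigma[(1+\eta)S(g')]\succeq\Sigma(g')/(1+\eta).
\end{equation}
Since $\tr\Sigma^{\rm av}\le\kappa J_\infty(\pi)$, we conclude that for $0\le\lambda\le(1-\eps)\lambda_c$,
\[
(1+c_\eps\eta)J_\infty(\pi)/n\ge h(g',\lambda)-\lambda(g'-g).
\]
Use \eqref{eq:shrink} and let $g'\downarrow g$. This gives $(1+c_\eps\eta)J_\infty^\star/n\ge(1-\eps)\cJ_\infty$.

\medskip\noindent\textbf{Step 5: A nominal controller.}
Take an $\eps$-minimizer in the definition of $\cJ_\infty$ and increase it by $\eps$. Since $P_\lambda\succeq0$ and $\Sigma(\cdot)$ decreases, this gives $g\ge\eps$ with $\sup_\lambda h(g,\lambda)\le\cJ_\infty+c\eps$. At $\lambda=1/(2\kappa)$ we have $K_\lambda\succeq0$, so \eqref{eq:h2} shows $g\le c$.

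Fix $\tau\in(0,1/2)$. Put $\tilde S=(1-\tau)^2S(g)$, $\tilde\Sigma=\Sigma[\tilde S]$ and $\tilde N=A\tilde\Sigma A^\T+\Sigma_w-\tilde\Sigma$. Let $\tilde h(\lambda)$ be $h(g,\lambda)$ with $\tilde\Sigma$ in place of $\Sigma(g)$. By Step~3 and \eqref{eq:unif}, $\tilde h\le h(g,\cdot)+c_\eps\tau$ on $[0,(1-\eps)\lambda_c]$.

Let $\lambda$ maximize $\tilde h$ on this interval. By \eqref{eq:h2}, $\tilde h'(\lambda)=g-\Gamma$, where $\Gamma=-\tr(K_\lambda'\tilde N)/n\ge0$. Put $\beta=\max(g-\Gamma,0)$. Optimality of $\lambda$ gives
\begin{equation}\label{eq:slack}
\Gamma+\beta\ge g,\qquad\lambda(\Gamma+\beta-g)=0,\qquad\beta=0\ \text{ unless }\ \lambda=(1-\eps)\lambda_c .
\end{equation}

Fix $k$. For large $n$ there is $\omega$ with $\mu_k(\Psi(\omega))\le\lambda_c+\eps$. Let $\xi$ be a circular complex Gaussian vector, isotropic in the span of the $k$ lowest eigenvectors of $\Psi(\omega)$, with $\E|\xi|^2=2\beta n$. Put
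\[
d_t=\operatorname{Re}(e^{i\omega t}\xi),\qquad s_t=\operatorname{Re}\big(e^{i\omega t}(e^{i\omega}I-A)^{-1}B\xi\big).
\]
Then $s_{t+1}=As_t+Bd_t$, $\E|d_t|^2=\beta n$ and $\|\operatorname{Cov}d_t\|\le\beta n/k$. Also $\E[s_t^\T Qs_t+d_t^\T Rd_t]\le(\lambda_c+\eps)\beta n$.

The \emph{nominal system} has measurements $x_t+\tilde z_t$, with independent $\tilde z_t\sim\cN(0,\tilde S^{-1})$. It uses the Kalman estimate $\tilde x_t$ for these measurements and the input $u_t^\circ=L_\lambda(\tilde x_t-s_t)+d_t$. The process $\tilde x_t-s_t$ is driven through $A_\lambda$ by innovations whose covariance tends to $\tilde N$. Its dependence on $\xi$ decays geometrically.

As $t\to\infty$, the feedback part of the input therefore has power $\Gamma n$. Together with $\tilde x_t-s_t$ it costs $\tr(K_\lambda\tilde N)+\lambda\Gamma n$ per step. The estimation error adds $\tr(Q\tilde\Sigma)$. By \eqref{eq:slack}, the nominal average cost divided by $n$ is at most
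\begin{equation}\label{eq:nominal}
\tilde h(\lambda)+(\lambda_c+\eps-\lambda)\beta\le\cJ_\infty+c\eps+c_\eps\tau .
\end{equation}
The law of $u_t^\circ$ tends to a centered Gaussian. Its covariance has trace $(\Gamma+\beta)n\in[gn,c_\eps n]$ and norm at most $c_\eps(1+n/k)$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\limsup_t\Pr\big(|u_t^\circ|^2<(1-\tau/2)gn\big)\le c_\eps\tau^{-2}(1/n+1/k).
\end{equation}

\medskip\noindent\textbf{Step 6: Implementation with the bilinear sensor.}
Use \eqref{eq:avgpolicy}, with $f_t=0$ if $|L_\lambda(\tilde x_t-s_t)+d_t|^2\ge(1-\tau)gn$. Otherwise let $f_t$ have length $2\sqrt{gn}$ and an independent uniform direction. Then $|u_t|^2\ge(1-\tau)gn$ always. Once $\eta\le\tau$, \eqref{eq:isotropy} gives $S_t:=\sigma^{-2}C(u_t)^\T C(u_t)\succeq\tilde S$.

The least-squares estimate of $x_t$ from $y_t$ has conditional error law $\cN(0,S_t^{-1})$. Add to it fresh Gaussian noise of covariance $\tilde S^{-1}-S_t^{-1}$. The result is $x_t+\tilde z_t$, and we feed it to the nominal Kalman filter. Given the past, $x_0$, $\xi$, and all process noises and random directions, $\tilde z_t$ has law $\cN(0,\tilde S^{-1})$. So the $\tilde z_t$ are i.i.d.\ and independent of $x_0$, $\xi$, the process noises and the directions.

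Couple the nominal system to the true one by using the same $x_0,w,\tilde z,\xi$. The estimation errors coincide, and
\[
x_t=x_t^\circ+\chi_t,\qquad u_t=u_t^\circ+L_\lambda\chi_t+f_t,\qquad \chi_{t+1}=A_\lambda\chi_t+Bf_t,\quad\chi_0=0 .
\]
The random directions are independent of the whole nominal trajectory. Given that trajectory, the $f_t$ are martingale differences with conditional covariance at most $(4gn/p)I$. By \eqref{eq:unif},
\[
\limsup_t\E\big((u_t^\circ)^\T L_\lambda\chi_t\big)^2\le c_\eps n^2/p .
\]
If $f_t\ne0$, then either the event in \eqref{eq:cheb} occurs or $|(u_t^\circ)^\T L_\lambda\chi_t|>\tau gn/4$. Hence
\[
\limsup_t\Pr(f_t\ne0)\le\nu:=c_\eps\tau^{-2}(1/n+1/k+1/p).
\]
By \eqref{eq:unif} again, $\limsup_t\E(|f_t|^2+|\chi_t|^2)\le c_\eps\nu n$. By Cauchy--Schwarz, the true average cost exceeds the nominal one by at most $c_\eps(\sqrt\nu+\nu)n$.

Choose $\tau$ small, and then $k$ and $n$ large. Then $\nu\le\eps$, and \eqref{eq:nominal} gives $J_\infty/n\le\cJ_\infty+c\eps$. Together with Step~4, and after rescaling $\eps$, this proves the theorem.
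\end{proof}

\subsection{Proof of Theorem~\ref{t:phase}}\label{s:p4}
\begin{proof}
We have $\Psi(\omega)=\diag(r+b_i^2/|e^{i\omega}-1|^2)$, so Assumption~\ref{a:avg}(iii) holds. The $i$-th scalar Riccati equation is $b_i^2K(K-1)=r-\lambda$. Its stabilizing solution is $K=K_\lambda(b_i)$, with gain $-1/(b_iK)$ and closed-loop pole $1-1/K$. This verifies Assumption~\ref{a:avg}(ii). Also $P_\lambda=I$ and $\Sigma(g)=s(g)I$. We work on the event \eqref{eq:isotropy}.

\medskip\noindent\textbf{(a)} The function $h$ converges uniformly to
\[
h_\infty(g,\lambda)=\lambda g+s(g)+\int_1^2K_\lambda(b)\,db,
\]
which extends continuously to $\lambda=\lambda_c$. It is strictly convex in $g$ and concave in $\lambda$. Its partial derivatives are $\lambda+s'(g)$ and $g-\Gamma_1(\lambda)$.

Let $g(\lambda)$ be the inverse function of $-s'$. Then $g(\lambda)-\Gamma_1(\lambda)$ decreases strictly from $+\infty$ on $(0,\lambda_c]$. It has a zero exactly when $g(\lambda_c)\le\pi/3$. Since $-s'(g)$ increases with $\sigma$, this means $\sigma\le\sigma_c$. So $(g^\star,\lambda^\star)$ is well defined and is a saddle point of $h_\infty$, with $g^\star>\pi/3$ exactly when $\sigma>\sigma_c$. The bounds in the proof of Theorem~\ref{t:avg} give (a).

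\medskip\noindent\textbf{(b)} The square in \eqref{eq:avglower} can be completed in each coordinate separately, with its own price $\lambda_i<r+b_i^2/4$. Put $g=\frac1n\sum_ig_i$. By \eqref{eq:jensen}, finite cost forces $g>0$, and
\begin{equation}\label{eq:each}
\frac{J_\infty}{n}\ge\frac1n\sum_i\big(\lambda_ig_i+K_{\lambda_i}(b_i)\big)+\frac{s(g)}{1+\eta}.
\end{equation}
By continuity this also holds for $\lambda_i\le r+b_i^2/4$.

First take all $\lambda_i=\lambda^\star$. If $J_\infty/n\to j^\star$, we get $\lambda^\star g+s(g)\le\lambda^\star g^\star+s(g^\star)+o(1)$. The left side is strictly convex with minimum at $g^\star$, so $g\to g^\star$.

Next fix $b\in(1,2]$. Take $\lambda_i=\lambda^\star+t$ when $b_i\ge b$, and $\lambda_i=\lambda^\star$ otherwise. This is allowed for small $t$ of either sign, because $b>1$. Now \eqref{eq:each} gives
\[
\frac tn\sum_{i:\,b_i\ge b}g_i+\int_b^2\big(K_{\lambda^\star+t}(y)-K_{\lambda^\star}(y)\big)\,dy\le o(1).
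\]
The integral has derivative $-\Gamma_b(\lambda^\star)$ at $t=0$. Let $n\to\infty$, divide by $t$, and let $t\to0$ from each side. This proves (b).

\medskip\noindent\textbf{(c)} We may assume that the LQG cost is finite. Here $N_{t+1}=I+\Sigma_t-\Sigma_{t+1}$, so the time average of $\E N_t$ tends to $I$ along the horizons that define the powers. With $K=K_0(b_i)$, \eqref{eq:kf} shows that the time average of $\E(\hat x_t)_i^2$ tends to $1/(1-(1-1/K)^2)$. Hence $g_i=1/(b_i\sqrt{b_i^2+4r})$ and $g\to\Gamma_1(0)$. Taking $\lambda_i=0$ in \eqref{eq:each} gives the bound $j_0$.

The function $h_\infty(\Gamma_1(0),\cdot)$ is maximal at $0$. Since $\lambda^\star>0$, we also have $\Gamma_1(0)<\Gamma_1(\lambda^\star)\le g^\star$. Therefore
\[
j_0=h_\infty(\Gamma_1(0),0)\ge h_\infty(\Gamma_1(0),\lambda^\star)>h_\infty(g^\star,\lambda^\star)=j^\star .
\]
Finally $j_0\ge\sigma/\sqrt{\Gamma_1(0)}$, while the choice $g=\sigma^{2/3}$ shows that $j^\star=O(\sigma^{2/3})$ as $\sigma\to\infty$.
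\end{proof}

\section{Numerical Illustration}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{t:phase} for $r=1$. The entries are rounded limits as $n\to\infty$; no simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\sigma$ & price $\lambda^\star$ & power $g^\star$ & concentrated power & optimum $j^\star$ & LQG lower bound $j_0$\\
\midrule
$0.78$ & $1.00$ & $0.50$ & $0$ & $3.21$ & $3.41$\\
$2.73\ (=\sigma_c)$ & $1.25$ & $1.05$ & $0$ & $5.36$ & $7.02$\\
$20.02$ & $1.25$ & $4.00$ & $2.95$ & $16.37$ & $39.63$\\
\bottomrule
\end{tabular}
\caption{The bank of integrators below, at and above the transition.}
\label{tab}
\end{table}

In the first row the price cancels the input cost, so the priced regulator is deadbeat. At higher noise it overshoots. At $\sigma_c$ the pole of the weakest loop reaches $-1$, and the price can rise no further. Beyond that point the limiting gains stay fixed, and all additional power goes to the actuators that disturb the state least.

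\section{Conclusion and Discussion}
For large systems with Gaussian bilinear sensors, the dual effect acts through the Gram matrix of the inputs. Over a fixed horizon, linear feedback with an open-loop signal is then asymptotically optimal. When there are no isolated cheap input directions, a price on the Gram matrix determines the feedback and the optimal cost. Under Assumption~\ref{a:avg}, a single price and a single probing frequency suffice for the average cost.

The results have clear limits. They give no useful convergence rate in $n$, and the constants in Theorems~\ref{t:linear} and~\ref{t:value} grow quickly with $T$. They do not cover scalar systems or structured sensors in general, although the proof of Theorem~\ref{t:avg} applies to any sensor satisfying \eqref{eq:isotropy}. The average-cost problem with $m$ proportional to $n$ remains open. Correlations between inputs at different times then affect estimation, so we expect the price to depend on frequency. It is also open whether the price can be learned online when the dynamics are unknown.

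\end{document}
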